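\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\convp}{\xrightarrow{\mathbb{P}}}
\allowdisplaybreaks

\begin{document}

\title[Bayesian estimation when the data have jumps]{Non-parametric Bayesian estimation for a time-inhomogeneous Brownian motion when the data have jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62G20, Secondary: 62M09}

\keywords{Bernstein--von Mises theorem; Dispersion coefficient; Jumps; Posterior consistency; Posterior contraction rate; Semimartingale}

\begin{abstract}
We prove that the posterior for the dispersion coefficient of a time-inhomogeneous Brownian motion remains consistent, at the resolution of the sampling grid, when the data come from any non-degenerate semimartingale. Every prior of full support discards the jumps, although the likelihood does not provide for them. We then determine the cost of ignoring jumps. A single prior attains the minimax $L_1$-rate up to logarithms, adaptively in smoothness and jump activity, and gives efficient and asymptotically exact credible intervals for the integrated volatility when the activity is below one. In $L_2$, sufficiently active jumps force a polynomial loss on every prior, and we find its exact order.
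\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

A time-inhomogeneous Brownian motion is a process of the form
\begin{equation}
\label{sde}
dX_t=\sigma(t)dW_t,\quad t\in[0,1],
\end{equation}
with $W$ a Brownian motion and $\sigma$ a deterministic dispersion coefficient. Let $X^n$ be the sample recorded at the times $t_i=i/n$, $i=0,\ldots,n$. We call the intervals $I_i=(t_{i-1},t_i]$ cells, and put
\[
\Delta_iX=X_{t_i}-X_{t_{i-1}},\qquad Y_i=n(\Delta_iX)^2,\qquad v_i=v_i(\sigma)=n\int_{I_i}\sigma^2(t)dt.
\]
The likelihood, and the posterior belonging to a prior $\Pi$, are
\begin{equation}
\label{likelih}
L_n(\sigma)=\prod_{i=1}^n\sqrt{\frac{n}{2\pi v_i}}\exp\left(-\frac{Y_i}{2v_i}\right),\qquad
\Pi(B|X^n)=\frac{\int_BL_n\,d\Pi}{\int L_n\,d\Pi}.
\end{equation}

\cite{gs14} proved that this posterior is consistent for every prior of full support on the class of functions with values in $[\kappa,K]$ and Lipschitz constant $M$. Contraction rates followed in \cite{gs16} and \cite{gmss20}, and for a state-dependent coefficient and a growing time horizon in \cite{hr22}. These results concern processes with continuous paths. Asset prices, which motivate the model, have a random volatility, and they jump.

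The usual view is that \eqref{likelih} cannot be used on such data, because sums of squared increments converge to the whole quadratic variation, jumps included. Frequentist methods therefore truncate the increments \citep{mancini09}, multiply neighbouring ones \citep{bns04}, or alter the Gaussian likelihood (see \cite{em26} for recent work). On the Bayesian side, \cite{mod16} and \cite{wfk19} treat a constant $\sigma$. They find the posterior centred at the wrong value, and move it with the help of a separate estimator. \cite{gmss18} leave jumps out of their non-parametric analysis of exchange rates and name them as a subject for further research.

We show that in the non-parametric problem no correction is needed. To see why, let $X$ be a semimartingale and split the measure $\mu=d[X]$ into absolutely continuous and singular parts,
\begin{equation}
\label{lebesgue}
\mu(dt)=\sigma_0^2(t)dt+\mu_s(dt).
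\end{equation}
The squared jumps are the atoms of $\mu_s$. For continuous $\sigma$, and up to terms free of $\sigma$, the quantity $-n^{-1}\log L_n(\sigma)$ converges to
\begin{equation}
\label{contrast}
F(\sigma)=\frac12\int_0^1\log\sigma^2\,dt+\frac12\int_0^1\left(\frac1{\sigma^2}-\frac1{K^2}\right)d\mu.
\end{equation}
A narrow peak of $\sigma$ over a jump removes that jump from the second integral and hardly changes anything else. Hence near-minimisers of $F$ are close to $\sigma_0$ outside a set of small measure. For the same reason the singular part of a spectral measure is absent from Szeg\H{o}'s theorem.

Our first theorem turns this observation into posterior consistency, without any compactness, entropy or smoothness condition. The other theorems say how much accuracy is lost by ignoring the jumps. With a suitable prior, at most a logarithm is lost in the $L_1$-norm, and for jump activity below one the credible intervals for $\int\sigma_0^2$ are asymptotically those of an observer who sees the continuous part of $X$. In the $L_2$-norm a loss is unavoidable. Jumps of activity $r$ contribute roughly $n^{-(2-r)/2}$ to the minimax rate, whereas the best that any posterior of the form \eqref{likelih} can achieve is $n^{-(2-r)/(4-r)}$. We know of no earlier consistency, rate or coverage result for the non-parametric posterior \eqref{likelih} under jumps.

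The main theorems are stated in Section \ref{main}. Section \ref{prior} constructs the optimal prior and analyses two standard ones. Section \ref{discussion} relates the results and methods to earlier work. The proofs are in Section \ref{proofs}, and three technical lemmas are in the Appendix.

\section{Results}
\label{main}

The posterior is always computed from \eqref{likelih}, whatever the law $\Pp$ of the data. Semimartingales are defined on a filtered space satisfying the usual conditions.

\begin{defin}
\label{classX}
Fix $0<\kappa<K\leq\infty$. Let $\mathcal{X}$ be the set of real c\`adl\`ag functions on $[0,1]$ with $\kappa\leq\sigma\leq K$. For $\sigma\in\mathcal X$, let $\bar\sigma$ be the step function equal to $\sqrt{v_i(\sigma)}$ on $I_i$. Put
\[
\rho(\sigma_1,\sigma_2)=\int_0^1\min\{1,|\log\sigma_1-\log\sigma_2|\}\,dt.
\]
\end{defin}

The likelihood depends on $\sigma$ only through $\bar\sigma$. When $K<\infty$, convergence in $\rho$ is the same as convergence in the $L_2$-norm.

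\begin{assump}
\label{standing}
\leavevmode
\begin{enumerate}[(a)]
\item $X$ is a semimartingale, and almost surely the function $\sigma_0$ in \eqref{lebesgue} satisfies $\kappa\leq\sigma_0\leq K$ almost everywhere.
\item The prior $\Pi$ on $\mathcal X$ satisfies $\Pi(\|\sigma-g\|_\infty<\varepsilon)>0$ for all continuous $g\in\mathcal X$ and all $\varepsilon>0$.
\end{enumerate}
\end{assump}

Thus $\sigma_0$ may be random, correlated with $X$ and merely measurable. Nothing is assumed about the drift or the jumps.

\begin{thm}
\label{consthm}
Under Assumption \ref{standing}, for every $\varepsilon>0$,
\begin{equation}
\label{consistency}
\Pi(\rho(\bar\sigma,\sigma_0)>\varepsilon\,|\,X^n)\convp0.
\end{equation}
The same holds with $\sigma$ in place of $\bar\sigma$, provided that
\begin{equation}
\label{subgrid}
\limsup_{n\to\infty}\frac1n\log\Pi(\rho(\sigma,\bar\sigma)>\varepsilon)<0\quad\text{for every }\varepsilon>0.
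\end{equation}
If $\tau$ is a random time at which $X$ jumps, then $\Pi(\bar\sigma(\tau)\leq L|X^n)\convp0$ for every $L<K$.
\end{thm}

\begin{rem}
\label{liprem}
The fixed Lipschitz constant in \cite{gs14} destroys this property. Take a deterministic $\sigma_0$ in their class with $\max\sigma_0<K$, and add one fixed jump to $X$. The class is compact, so the convergence to \eqref{contrast} is uniform on it. The class contains $\sigma_0+s$ for small $s>0$, and the derivative of $F(\sigma_0+s)$ at $s=0$ is $-\int\sigma_0^{-3}d\mu_s<0$. Hence, for every prior of full support on that class, the posterior mass of a small neighbourhood of $\sigma_0$ tends to zero. \qed
\end{rem}

From now on $K<\infty$. For rates we use the class of \cite{jr14}, with a smoothness condition added.

\begin{defin}
\label{classS}
Let $\beta\in(0,1]$, $r\in[0,2)$ and $A>0$. The class $\mathcal S(\beta,r,A)$ consists of the It\^o semimartingales with drift $b_t$ (for the truncation function $x1_{\{|x|\leq1\}}$), dispersion coefficient $\sigma_0$ and jump compensator $\nu_t(dx)dt$, such that $\kappa\leq\sigma_0\leq K$,
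\[
|b_t|+\int(|x|^r\wedge1)\,\nu_t(dx)\leq A,\qquad
\E\int_0^{1-h}|\sigma_0(t+h)-\sigma_0(t)|^2dt\leq Ah^{2\beta}
\]
for all $t,h\in[0,1]$.
\end{defin}

The value $\beta=1/2$ covers a volatility that is itself an It\^o semimartingale with bounded characteristics. Write $\int\sigma_0dW$ for the continuous martingale part of $X$, and
\[
\zeta_i=\sqrt n\int_{I_i}\sigma_0\,dW,\qquad \widehat\theta_n=\frac1n\sum_{i=1}^n\zeta_i^2.
\]
The realised variance $\widehat\theta_n$ cannot be computed from the data. It is the efficient estimator of $\int\sigma_0^2$ for an observer of the continuous part.

\begin{defin}
\label{defbvm}
The posterior has the Bernstein--von Mises property if the Kolmogorov distance between the posterior law of $\sqrt n(\int_0^1\sigma^2-\widehat\theta_n)$ and the normal law $\mathcal N(0,2\int_0^1\sigma_0^4)$ tends to zero in probability.
\end{defin}

The sequence $\sqrt n(\widehat\theta_n-\int\sigma_0^2)$ converges stably to the mixed normal law with the same variance; see Theorem 5.4.2 in \cite{jp12}. So this property implies that equal-tailed credible intervals for $\int\sigma_0^2$ have asymptotically their nominal coverage.

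\begin{thm}
\label{ratethm}
The prior $\Pi_*$ of Section \ref{prior}, which depends only on $\kappa$ and $K$, has the following properties for all $\beta$, $r$ and $A$.
\begin{enumerate}[(a)]
\item For every sequence $M_n\to\infty$, uniformly over $\mathcal S(\beta,r,A)$,
\[
\E\,\Pi_*(\|\sigma-\sigma_0\|_1>M_n\varepsilon_n|X^n)\to0,\qquad
\varepsilon_n=\left(\frac{\log n}{n}\right)^{\frac{\beta}{2\beta+1}\wedge\frac{2-r}{2}}.
\]
\item Let $X\in\mathcal S(\beta,r,A)$ with $r<1$ and $\beta>1/6$, and let $\kappa<\inf\sigma_0\leq\sup\sigma_0<K$ almost surely. Then the Bernstein--von Mises property holds.
\end{enumerate}
\end{thm}

\begin{rem}
The rate in (a) is minimax up to a logarithmic factor. The lower bound $n^{-\beta/(2\beta+1)}$ holds already without jumps; see the proof of Theorem \ref{barrier}, and cf.\ \cite{hoffmann97}. For $r>1$, \cite{jr14} show, using L\'evy processes only, that $\int\sigma_0^2$ cannot be estimated uniformly at a rate faster than $(n\log n)^{-(2-r)/2}$. In particular, a uniform $\sqrt n$-rate for the integrated volatility is then impossible. \qed
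\end{rem}

For the $L_2$-norm, consider the smallest worst-case posterior risk
\[
\mathcal R_n=\inf_\Pi\ \sup_{\mathcal S(\beta,r,A)}\ \E\int\|\sigma-\sigma_0\|_2\,\Pi(d\sigma|X^n).
\]
The infimum runs over all priors on c\`adl\`ag functions $\sigma\geq\kappa$. They may depend on $n$, $\beta$, $r$ and $A$.

\begin{thm}
\label{barrier}
There are constants $c,C>0$ such that for all large $n$,
\[
c\left(n^{-\frac{\beta}{2\beta+1}}+n^{-\frac{2-r}{4-r}}\right)\leq\mathcal R_n\leq
C\left(\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+1}}+n^{-\frac{2-r}{4-r}}\right).
\]
\end{thm}

\begin{rem}
The proof of Theorem \ref{ratethm} shows that an auxiliary parameter $f$ of the prior $\Pi_*$ recovers $\sigma_0$ in $L_2$ at the rate $\varepsilon_n$. The slower rate in Theorem \ref{barrier} is therefore not caused by a lack of information in the data. The gap is polynomial exactly when $r>2/(1+\beta)$. For Lipschitz coefficients this means $r>1$. \qed
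\end{rem}

\section{Examples of priors}
\label{prior}

The prior $\Pi_*$ is a random histogram interrupted by bursts of high volatility. Put
\[
\varrho=K^2/\kappa^2,\qquad H=Ke^{2\varrho+2},\qquad a=12\varrho+5.
\]
Draw $N\in\{1,2,4,\ldots\}$ with probabilities proportional to $e^{-N\log N}$, and divide $[0,1]$ into $N$ equal bins. Let $f$ be constant on each bin, the $N$ values of $1/f^2$ being independent and uniform on $[K^{-2},\kappa^{-2}]$. Independently of $f$ and of one another, declare each dyadic interval $D=[k2^{-j},(k+1)2^{-j})\subset[0,1]$, $j\geq1$, a burst with probability $|D|^a$. There are finitely many bursts, since $\sum_D|D|^a\leq1$. Let $S$ be their union. Then $\Pi_*$ is the law of
\begin{equation}
\label{burst}
\sigma=f1_{S^c}+H1_S.
\end{equation}

Next we consider two priors that were not designed with jumps in mind. The Riemann--Liouville prior of order $\alpha>0$ is the law of $\sigma=(R\vee\kappa)\wedge K$, where
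\[
R_t=\sum_{k=0}^{\lceil\alpha\rceil}Z_kt^k+\int_0^t(t-s)^{\alpha-1/2}d\widetilde W_s,
\]
and the standard normal variables $Z_k$ and the Brownian motion $\widetilde W$ are independent. The change-point prior, of the kind used in \cite{green95}, cuts $[0,1]$ at the points of a unit-rate Poisson process. On the resulting pieces $1/\sigma^2$ takes independent values, uniform on $[K^{-2},\kappa^{-2}]$.

Both priors satisfy Assumption \ref{standing}(b); for the first see Theorem 4.3 in \cite{vz08}. To check \eqref{subgrid}, note that $\|\bar\sigma_1-\bar\sigma_2\|_2\leq\|\sigma_1-\sigma_2\|_2$. Hence $\|\sigma-\bar\sigma\|_2\leq2d_n(\sigma)$, where $d_n$ is the $L_2$-distance to the functions that are constant on cells. For the change-point prior with $N$ cuts, $d_n(\sigma)^2\leq K^2N/n$, and the Poisson tail gives \eqref{subgrid}. An element $h$ of the reproducing kernel Hilbert space $\mathbb H$ of $R$ is a polynomial plus the convolution of $t_+^{\alpha-1/2}$ with an $L_2$-function. Young's inequality bounds its $L_2$-modulus of continuity at lag $s$ by $Cs^{1/2}\|h\|_{\mathbb H}$, so
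\begin{equation}
\label{rkhs}
d_n(h)\leq Cn^{-1/2}\|h\|_{\mathbb H}.
\end{equation}
Since $d_n(\sigma)\leq d_n(R)$ and $\E d_n(R)\to0$, Gaussian concentration gives \eqref{subgrid}.

By Theorem \ref{consthm}, both posteriors are thus $L_2$-consistent for every $X$ satisfying Assumption \ref{standing}(a). Their rates react to jumps quite differently.

\begin{thm}
\label{standard}
Let $X=\int\sigma_0dW+J$, where $\sigma_0$ is deterministic with values in $(\kappa,K)$. Let $J$ be a step process, independent of $W$, with a finite, non-zero number of jumps, all in $(0,1)$. Let $M_n\to\infty$.
\begin{enumerate}[(a)]
\item For the Riemann--Liouville prior and $\sigma_0\in C^\alpha[0,1]$,
\begin{equation}
\label{contr}
\Pi(\|\sigma-\sigma_0\|_2>M_n\varepsilon_n|X^n)\convp0
\end{equation}
with $\varepsilon_n=n^{-\min(\alpha,1/2)/(2\alpha+1)}$. If $\alpha\geq1/2$, then also $\Pi(\|\sigma-\sigma_0\|_2<\varepsilon_n/M_n|X^n)\convp0$.
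\item For the change-point prior and $\sigma_0$ H\"older of order $\beta\leq1$, \eqref{contr} holds with $\varepsilon_n=(\log n/n)^{\beta/(2\beta+1)}$. If $\beta>1/2$, the Bernstein--von Mises property holds.
\end{enumerate}
\end{thm}

A Riemann--Liouville prior thus keeps its usual rate $n^{-\alpha/(2\alpha+1)}$ if and only if it is no smoother than Brownian motion.

\section{Discussion}
\label{discussion}

Under misspecification a posterior normally concentrates at a minimiser of the Kullback--Leibler contrast; see \cite{kv06}. Here the contrast \eqref{contrast} in general has no minimiser among continuous functions, and its minimising sequences converge in measure to the desired limit. The variational identity behind this is classical. It is the one in Szeg\H{o}'s theorem, as extended to measures with a singular part by Verblunsky, Kolmogorov and Krein; see Chapter 2 of \cite{simon05}.

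Like \cite{gs14}, we bound the numerator and the denominator of the posterior separately. Their argument relies on compactness, which by Remark \ref{liprem} has to be given up. We use instead that, once a factor free of $\sigma$ is removed, the likelihood is decreasing in each $Y_i$. Jumps can then only lower the numerator. What remains is handled as in \cite{schwartz65}, and a single test suffices.

The prior $\Pi_*$ is related to the scale-contamination model for outliers of \cite{bt68}, although it does not depend on the sampling grid. Lemma \ref{burstlemma} shows that integrating out the bursts has nearly the same effect as truncating the increments at a level of order $\sqrt{\log n/n}$. This explains why the condition $r<1$ is the one known for the truncated realised variance \citep{jacod08}. We prove the Bernstein--von Mises property by the Laplace transform method of \cite{cr15}. The low smoothness requirement is possible because the least favourable direction is constant in the parametrisation $1/\sigma^2$. The lower bound in Theorem \ref{barrier} starts from the familiar fact that the posterior mean of a natural parameter is a gradient as a function of the data, cf.\ \cite{brown71}. We integrate this gradient around a closed loop of data sets.

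Several matters remain open. We keep the lower bound $\kappa>0$ and do not treat microstructure noise. Theorem \ref{ratethm}(b) says nothing about $r=1$ or $\beta\leq1/6$. The constants $H$ and $a$ were chosen to shorten the proof and are not meant as practical recommendations.

\section{Proofs}
\label{proofs}

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. An event holds with high probability if its probability tends to one.

\begin{proof}[Proof of Theorem \ref{consthm}]
Put $\pi_i(\sigma)=v_i^{-1}-K^{-2}\in[0,\kappa^{-2}]$, and for $x\in[0,\infty)^n$ define
\[
\Lambda_n(\sigma;x)=-\frac12\sum_i\big(\log v_i+x_i\pi_i(\sigma)\big),\qquad
F_0(g)=\frac12\int_0^1\Big(\log g^2+1-\frac{g^2}{K^2}\Big)dt.
\]
The posterior has density $e^{\Lambda_n(\sigma;Y)}/\mathcal D_n$ with respect to $\Pi$, where $\mathcal D_n$ is the normalising constant. Let $\mathcal G$ be a countable, uniformly dense subset of the continuous members of $\mathcal X$.

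We start with the denominator. For $h\in\mathcal G$, convergence of the realised quadratic variation gives $n^{-1}\Lambda_n(h;Y)\convp-F(h)$. If $\|\sigma-h\|_\infty<\varepsilon$, then $|\Lambda_n(\sigma;Y)-\Lambda_n(h;Y)|\leq C\varepsilon(n+\sum_iY_i)$. By Assumption \ref{standing}(b), and since $\varepsilon$ and $h$ are arbitrary,
\[
n^{-1}\log\mathcal D_n\geq-\inf_{\mathcal G}F-o_{\Pp}(1).
\]
Fix a path, a Lebesgue null set carrying $\mu_s$, and a finite $L\in(\kappa,K]$. Let $h_L$ equal $L$ on that set and $\sigma_0\wedge L$ elsewhere. It is a $(dt+\mu)$-almost everywhere limit of continuous functions with values in $[\kappa,L]$, so $\inf_{\mathcal G}F\leq F(h_L)$. If $K<\infty$, then $F(h_K)=F_0(\sigma_0)$. If $K=\infty$, then $F(h_L)\to F_0(\sigma_0)$ as $L\to\infty$ by dominated convergence. Therefore
\begin{equation}
\label{denom}
n^{-1}\log\mathcal D_n\geq-F_0(\sigma_0)-o_{\Pp}(1).
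\end{equation}

We turn to the numerator. For $\delta>0$, the events $\Omega_g=\{\|g^2-\sigma_0^2\|_1<\delta\}$, $g\in\mathcal G$, cover almost all of the sample space. It is enough to argue on one of them. Let $g_i^2=v_i(g)$ and $x_i=g_i^2\xi_i^2$, with the standard normal variables $\xi_i$ of Lemma \ref{tangent}. Then
\[
R_n(\sigma)=\exp\{\Lambda_n(\sigma;x)-\Lambda_n(g;x)\}
\]
is the likelihood ratio of an exact sample from the model \eqref{sde} with coefficient $g$. Furthermore,
\[
\Lambda_n(\sigma;Y)\leq\Lambda_n(\sigma;x)+\frac1{2\kappa^2}\sum_i(x_i-Y_i)_+-\frac12\sum_i(Y_i-x_i)_+\pi_i(\sigma).
\]
We have $n^{-1}\Lambda_n(g;x)\convp-F_0(g)$, and $|F_0(g)-F_0(\sigma_0)|\leq\delta/(2\kappa^2)$ on $\Omega_g$. Together with Lemma \ref{tangent} and \eqref{denom}, this shows that on $\Omega_g$, outside an event of vanishing probability, every measurable $B$ satisfies
\begin{equation}
\label{key}
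\Pi(B|X^n)\leq e^{2\delta n/\kappa^2}\int_BR_n(\sigma)\exp\Big(-\frac12\sum_i(Y_i-x_i)_+\pi_i(\sigma)\Big)\Pi(d\sigma).
\end{equation}

Let $\phi(z)=\cos(\sqrt2z)-2e^{-1/2}\cos z+e^{-1}$. For $z\sim\mathcal N(0,s)$,
\[
\E\phi(z)=(e^{-s/2}-e^{-1/2})^2\geq c\min\{1,|\log s|\}^2.
\]
Consider the statistic $n^{-1}\sum_i\phi(\xi_i)$. It has mean zero under $\Pp$. Under $R_n(\sigma)d\Pp$ the $\xi_i$ are independent $\mathcal N(0,v_i/g_i^2)$, so its mean is at least $c\varepsilon^2$ for every $\sigma$ in $B_n=\{\rho(\bar\sigma,\bar g)>\varepsilon\}$. Let $E_n$ be the event that it is at most $c\varepsilon^2/2$. Hoeffding's inequality gives $\Pp(E_n)\to1$ and
\[
\E\Big[1_{E_n}\int_{B_n}R_n\,d\Pi\Big]\leq e^{-\gamma n},
\]
where $\gamma>0$ depends only on $\varepsilon$. Choose $\delta<\kappa^2\min(\gamma/4,\varepsilon)$. By Markov's inequality and \eqref{key}, $\Pi(B_n|X^n)\convp0$ on $\Omega_g$. On this event $B_n$ contains $\{\rho(\bar\sigma,\sigma_0)>2\varepsilon\}$ for large $n$, and \eqref{consistency} follows.

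For $B_n=\{\rho(\sigma,\bar\sigma)>\varepsilon\}$ we have $\E\int_{B_n}R_nd\Pi=\Pi(B_n)$. So \eqref{subgrid} and \eqref{key}, with $\delta$ small, give the second assertion. Finally, let $I_i$ be the cell containing $\tau$. Then $(Y_i-x_i)/n\convp(X_\tau-X_{\tau-})^2>0$, and $\pi_i\geq L^{-2}-K^{-2}$ on $\{\bar\sigma(\tau)\leq L\}$. Since $\int R_nd\Pi=O_{\Pp}(1)$ and $\delta$ is arbitrary, \eqref{key} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ratethm}]
Put $T=64K^2\log n$, $\eta=(T/n)^{1-r/2}$ and $Y_i^T=Y_i\wedge T$. Write $u=f^2$ and $u_0=\sigma_0^2$. Let $Z_n(u)$ be the likelihood of \eqref{burst} averaged over the prior of $S$. The posterior of $u$ has density proportional to $Z_n(u)$ with respect to its prior. The log-likelihood of the truncated data is, up to a constant,
\[
\ell_n(u)=-\frac12\sum_i\Big(\log\bar u_i+\frac{Y_i^T}{\bar u_i}\Big),\qquad\bar u_i=n\int_{I_i}u.
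\]
By Lemma \ref{burstlemma}, with high probability there are weights $e_i\geq0$ such that
\begin{equation}
\label{lip}
\Big|\log\frac{Z_n(u)}{Z_n(u')}-\ell_n(u)+\ell_n(u')\Big|\leq\sum_ie_i\sup_{I_i}|u-u'|
\end{equation}
for all $u,u'$ with values in $[\kappa^2,K^2]$, and such that for every interval $\mathcal I$ of indices,
\begin{equation}
\label{weights}
\sum_{i\in\mathcal I}e_i\leq C(\eta|\mathcal I|+\log^2n).
\end{equation}
The lemma also gives
\begin{equation}
\label{smallS}
\Pi_*\big(|S|>C(\eta+n^{-1}\log^2n)\,\big|\,X^n\big)\convp0.
\end{equation}
All bounds in part (a) are uniform over the class.

(a) Let $y$ be the step function equal to $Y_i^T$ on $I_i$, and let $P_N$ denote averaging over the $N$ bins. Let $\partial_N$ index the cells that contain an endpoint of a bin in their interior. If $u$ is constant on the bins, then
\begin{equation}
\label{edge}
\ell_n(u)=-\frac n2\int_0^1\Big(\log u+\frac yu\Big)+\sum_{i\in\partial_N}\gamma_i(u),\qquad|\gamma_i(u)|\leq C(1+Y_i^T),
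\end{equation}
where $\gamma_i(u)$ is the difference between the contributions of $I_i$ to $\ell_n(u)$ and to the integral term. For two such functions $u,u'$, the integral terms differ by
\[
-\frac n2\big(\mathcal K(u)-\mathcal K(u')\big)-\frac n2\int_0^1P_N(y-u_0)\Big(\frac1u-\frac1{u'}\Big).
\]
Here $\mathcal K(u)=\int(u_0/u-1-\log(u_0/u))$ is of the exact order $\|u-u_0\|_2^2$. Let $E_k$ be the sum of the $e_i$ over the cells meeting bin $k$. From \eqref{lip}, \eqref{edge} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{compare}
\log\frac{Z_n(u)}{Z_n(u')}\leq-cn\|u-u_0\|_2^2+C\big(n\|u'-u_0\|_2^2+V_N\big),
\end{equation}
where
\[
V_N=n\|P_N(y-u_0)\|_2^2+\sum_{i\in\partial_N}(1+Y_i^T)+\min\Big\{\frac Nn\sum_kE_k^2,\ \sum_ie_i\Big\}.
\]

By \eqref{weights}, the minimum is at most $C(n\eta^2+N)$: use its first entry if $N\leq n/\log^4n$ and its second entry otherwise. For $N\leq n$, Lemma \ref{trunc} and Burkholder's inequality show that on bin $k$,
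\begin{equation}
\label{burk}
|P_N(y-u_0)|\leq C\eta+\chi_{N,k},\qquad(\E\chi_{N,k}^q)^{1/q}\leq C_q\sqrt{N/n}\quad(q\geq2).
\end{equation}
For $N>n$, the first two terms of $V_N$ are at most $C\sum_i(1+Y_i^T)^2$. In all cases $V_N\leq Cn\eta^2+N\Xi_N$ with $\E\Xi_N^2\leq C$. Since $\sum_j(j+1)^{-3/2}<\infty$, the supremum of $\Xi_N/(\log2N)^{3/4}$ over $N=2^j$ is $O_{\Pp}(1)$.

Let $N_*$ be a power of two of order $(n/\log n)^{1/(2\beta+1)}$. Definition \ref{classS} gives $\E\|P_{N_*}u_0-u_0\|_2^2\leq CN_*^{-2\beta}$. The functions $u'$ with $N_*$ bins and $\|u'-P_{N_*}u_0\|_\infty\leq1/n$ have prior mass at least $e^{-CN_*\log n}$. Compare $u$ with these functions by \eqref{compare}, applied with $N\vee N_*$ bins. The posterior density of $u$ with respect to its prior is then at most
\[
\exp\big\{-cn\|u-u_0\|_2^2+\tfrac12N\log N+O_{\Pp}(n\varepsilon_n^2)\big\},
\]
with a remainder free of $u$ and $N$. As $\exp(\frac34N\log N)$ has a finite prior mean,
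\begin{equation}
\label{ratef}
\Pi_*\big(n\|u-u_0\|_2^2+N\log N>M_nn\varepsilon_n^2\,\big|\,X^n\big)\convp0.
\end{equation}
Since $\|\sigma-\sigma_0\|_1\leq C\|u-u_0\|_2+H|S|$, part (a) follows from \eqref{smallS} and \eqref{ratef}.

(b) We may assume $\beta\leq1/2$. We may also work on the event $\kappa^2+3\delta\leq u_0\leq K^2-3\delta$, for a fixed small $\delta>0$. Note that $\eta=o(n^{-1/2})$. Put $N_n=n\varepsilon_n^2\log n$, and for $j=1,2$ let
\[
G_n(j)=\{N\leq N_n,\ \|u-u_0\|_2\leq j\varepsilon_n\log n,\ \|u-P_Nu_0\|_\infty\leq j\delta\}.
\]

We claim that $\Pi_*(G_n(1)|X^n)\convp1$. By \eqref{ratef}, only the third condition needs proof. The ratio $n/N_n$ exceeds a positive power of $n$. Hence \eqref{burk} with large $q$ gives $\max_{N\leq N_n}\|P_N(y-u_0)\|_\infty\convp0$. Condition on $N\leq N_n$ and on all values of $u$ except the one on bin $k$. By \eqref{lip}, \eqref{weights} and \eqref{edge}, the log posterior density of the value $p$ of $1/u$ on that bin is, up to an additive constant,
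\[
\frac n{2N}\big(\log p-p\,P_Nu_0+o_{\Pp}(1)\big).
\]
The remainder is uniform in $p$, $k$, $N$ and the other values. By strict concavity, the conditional probability of $|1/p-P_Nu_0|>\delta$ is at most $Ce^{-cn/N}$, with high probability. Summing over $k$ proves the claim.

Fix $t\in\mathbb R$, put $s=2t/\sqrt n$, and define $u^s$ by $1/u^s=1/u+s$. For large $n$ this map sends $G_n(2)$ into the support of the prior and preserves prior measure there. Its image contains $G_n(1)$. We compute the change in $\log Z_n$, uniformly over $u\in G_n(2)$.

The right-hand side of \eqref{lip} is $O(\sqrt n\eta+n^{-1/2}\log^2n)=o(1)$. For $i\in\partial_N$, the term $\gamma_i$ is a smooth function of the two values $p,p'$ of $1/u$ on $I_i$, and it vanishes to second order at $p=p'$. It therefore equals $(p-p')^2$ times a function with derivatives bounded by $C(1+Y_i^T)$. The shift leaves $p-p'$ unchanged, so $\sum_i\gamma_i$ changes by at most
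\[
\frac{CT}{\sqrt n}\,N\int_0^{1-1/N}|u(x+1/N)-u(x)|^2dx\leq\frac{CT}{\sqrt n}\,N\big(\|u-u_0\|_2^2+\omega_N^2\big).
\]
Here $\omega_N^2$ is the same integral for $u_0$, and $\E\omega_N^2\leq CN^{-2\beta}$. There are $O(\log n)$ values of $N\leq N_n$. Up to logarithmic factors the bound is thus $O_{\Pp}(n^{(1-2\beta)/(1+2\beta)-1/2})$, which tends to zero because $\beta>1/6$. The integral term in \eqref{edge} changes by $\frac n2\int(\log(1+su)-sy)$. Altogether,
\[
\log\frac{Z_n(u^s)}{Z_n(u)}=t\psi_n-t^2\int_0^1\sigma_0^4+o_{\Pp}(1),\qquad\psi_n=\sqrt n\int_0^1(u-y).
\]
Changing variables from $u$ to $u^s$, we obtain
\begin{equation}
\label{laplace}
\int_{G_n(2)}e^{t\psi_n}\,d\Pi_*(\cdot|X^n)\convp\exp\Big(t^2\int_0^1\sigma_0^4\Big).
\end{equation}
Every subsequence has a further subsequence along which \eqref{laplace} holds almost surely for all rational $t$. By the continuity theorem for Laplace transforms, the posterior law of $\psi_n$ converges in probability to $\mathcal N(0,2\int\sigma_0^4)$. Finally, $\sqrt n|\int\sigma^2-\int u|\leq H^2\sqrt n|S|$ is negligible by \eqref{smallS}, and $\sqrt n(\int y-\widehat\theta_n)\convp0$ by Lemma \ref{trunc}.
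\end{proof}

\begin{proof}[Proof of Theorem \ref{barrier}]
We begin with the lower bound. The posterior risk is at least the risk of the posterior mean. Consider the model \eqref{sde} with coefficients
\[
\tfrac12(\kappa+K)+cN^{-\beta}\sum_{k=0}^{N-1}\pm\, \varphi(Nt-k),
\]
where $\varphi\neq0$ is smooth and supported in $(0,1)$, and $N$ is of order $n^{1/(2\beta+1)}$. For small $c$ these processes belong to the class. Changing one sign gives a bounded Kullback--Leibler divergence. Assouad's lemma yields the lower bound $cn^{-\beta/(2\beta+1)}$, already in $L_1$. This settles the case $r=0$.

Let $r>0$, and fix any prior. Put $\vartheta=n^{-1/(4-r)}$ and $\lambda=A\vartheta^{-r}$. Let $P$ be a compound Poisson process, independent of $W$, with intensity $\lambda$ and equally likely jumps $\pm1$. All the processes
\[
X^{s,x}=sW+xP,\qquad(s,x)\in[\kappa,K]\times[0,\vartheta],
\]
belong to $\mathcal S(\beta,r,A)$. Fix the paths of $W$ and $P$. Regard $Y_i=n(\Delta_iX^{s,x})^2$, and the posterior mean $p_i$ of $1/v_i$, as functions of $(s,x)$. Since $1/v_i$ is bounded, we may differentiate under the integral sign to get
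\[
d\log\int L_n\,d\Pi=-\frac12\sum_ip_i\,dY_i.
\]
The integral of this exact form around the boundary of the rectangle is zero. Hence
\begin{equation}
\label{loop}
\oint s^{-2}\sum_idY_i=\oint\sum_i(s^{-2}-p_i)\,dY_i.
\end{equation}

By Green's formula, the left-hand side is, up to sign,
\[
2n\int_\kappa^Ks^{-3}\Big(\vartheta^2\sum_i(\Delta_iP)^2+2s\vartheta\sum_i\Delta_iW\Delta_iP\Big)ds.
\]
The first sum is $\lambda(1+o_{\Pp}(1))$ and the second is $O_{\Pp}(\sqrt{\lambda/n})$. With high probability the display is therefore at least $cn\vartheta^2\lambda$.

On the right-hand side of \eqref{loop}, both $|\partial_sY_i|$ and $\vartheta|\partial_xY_i|$ are at most $Cw_i$, where
\[
w_i=n(\Delta_iW)^2+n\vartheta^2(\Delta_iP)^2,\qquad\E\sum_iw_i^2\leq C(n+n^2\vartheta^4\lambda)\leq Cn.
\]
Let $\mathcal E(s,x)$ be the posterior mean of $\|\sigma-s\|_2$ for the data from $X^{s,x}$. Since $\|\bar\sigma-s\|_2\leq\|\sigma-s\|_2$, Jensen's inequality gives $\sum_i(s^{-2}-p_i)^2\leq Cn\,\mathcal E(s,x)^2$. Let $\overline{\mathcal E}$ be the sum of the averages of $\mathcal E$ over the four sides of the rectangle. By \eqref{loop} and the Cauchy--Schwarz inequality, $n\vartheta^2\lambda\leq Cn\overline{\mathcal E}$ with probability at least $1/2$, for large $n$. Neither this event nor the constants depend on the prior. Taking expectations,
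\[
\sup_{s,x}\E\,\mathcal E(s,x)\geq c\vartheta^{2-r}=cn^{-(2-r)/(4-r)}.
\]

For the upper bound we use the notation of the preceding proof with $T=n^{(2-r)/(4-r)}$, so that $\eta=(T/n)^{1-r/2}=1/T$. In \eqref{burst} fix $N=N_*$, and let $S$ contain each cell independently with probability $e^{-T/\kappa^2}$. Given $u$ and the data, the cells still enter $S$ independently. The odds that $I_i$ does so are within constant factors of
\[
\exp\Big\{-\frac T{\kappa^2}+\frac{Y_i}2\Big(\frac1{\bar u_i}-\frac1{H^2}\Big)\Big\}.
\]
The corresponding probability $q_i$ thus satisfies $q_i\leq n^{-3}$ if $Y_i\leq T$, and $(1-q_i)Y_i\leq CT$ always. The derivative of $\log Z_n$ with respect to $\bar u_i$ is $(1-q_i)(Y_i-\bar u_i)/(2\bar u_i^2)$. It follows that \eqref{lip}, and with it \eqref{compare}, holds with $e_i=CT1_{\{Y_i>T\}}+1/n$.

By Lemma \ref{trunc}, the conditional mean of $e_i$ given the past is at most $C\eta$. The second moments of $e_i$ and $Y_i^T$ are bounded, because $T\eta=1$. Orthogonality of martingale differences now gives $\E V_{N_*}\leq C(n\eta^2+N_*)$. As before, the posterior density of $u$ is at most $\exp(-cn\|u-u_0\|_2^2+B)$, where
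\[
B=C\big(n\|P_{N_*}u_0-u_0\|_2^2+V_{N_*}+N_*\log n\big).
\]
By Jensen's inequality, the posterior mean of $cn\|u-u_0\|_2^2$ is at most $B$. The expected posterior mean of $|S|$ is at most $n^{-3}+\max_i\Pp(Y_i>T)\leq C\eta/T=C\eta^2$. Since $\|\sigma-\sigma_0\|_2^2\leq C\|u-u_0\|_2^2+H^2|S|$, the upper bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{standard}]
Condition on $J$. Then $Y_i=\zeta_i^2$, except in the finitely many cells containing a jump. There $cn\leq Y_i-\zeta_i^2\leq Cn$ with high probability. The posterior is thus proportional to $R_ne^{-Q_n}d\Pi$. Here $R_n$ is the likelihood ratio of $\sigma$ to $\sigma_0$ for the sample without jumps, and
\[
Q_n(\sigma)=\frac12\sum_i(Y_i-\zeta_i^2)(v_i^{-1}-K^{-2})\geq0.
\]
We shall verify two conditions.
\begin{enumerate}[(i)]
\item The set $B_n$ of those $\sigma$ with $\|\sigma-\sigma_0\|_2\leq C\varepsilon_n$, and with $\sigma\geq K-\varepsilon_n^2$ on the cells containing a jump, has prior mass at least $e^{-Cn\varepsilon_n^2}$.
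\item For every $L$ there are sets $\mathcal X_n$ with $\Pi(\mathcal X_n^c)\leq e^{-Ln\varepsilon_n^2}$ on which $d_n(\sigma)\leq C_L\varepsilon_n$, and which are covered by $e^{C_Ln\varepsilon_n^2}$ $L_2$-balls of radius $C_L\varepsilon_n$.
\end{enumerate}

In the model without jumps, the mean and variance of $-\log R_n(\sigma)$ are at most $Cn\|\sigma-\sigma_0\|_2^2$. The root average squared Hellinger distance is equivalent to $\|\bar\sigma_1-\bar\sigma_2\|_2$. Two standard consequences are the following; see Lemmas 2, 9 and 10 in \cite{gv07}. Condition (i) gives $\int_{B_n}R_nd\Pi\geq e^{-Cn\varepsilon_n^2}$ with high probability. Condition (ii) gives, for large $M$, tests of vanishing level whose type II errors are at most $e^{-Ln\varepsilon_n^2}$ on $\{\sigma\in\mathcal X_n:\|\bar\sigma-\bar\sigma_0\|_2>M\varepsilon_n\}$. Now $Q_n\leq Cn\varepsilon_n^2$ on $B_n$, $Q_n\geq0$ everywhere, and $\E R_n=1$. Hence, for $L$ and then $M$ large enough, the posterior mass of
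\begin{equation}
\label{good}
G_n(M)=\{\sigma\in\mathcal X_n:\ \|\sigma-\sigma_0\|_2\leq M\varepsilon_n,\ Q_n(\sigma)\leq Mn\varepsilon_n^2\}
\end{equation}
tends to one in probability.

(a) Put $w=n^{-1/(2\alpha+1)}$. Then $\varepsilon_n^2=\max(w,w^{2\alpha})$ and $n\varepsilon_n^2=\max(w^{-1},w^{-2\alpha})$. The concentration function of $R$ at $g$ is
\[
\inf_{\|h-g\|_\infty<\delta}\|h\|_{\mathbb H}^2-\log\Pp(\|R\|_\infty<\delta).
\]
It bounds $-\log\Pp(\|R-g\|_\infty<2\delta)$, and at $g=\sigma_0$ it is $O(\delta^{-1/\alpha})$; see Theorems 2.1 and 4.3 in \cite{vz08}. Let $\varphi\geq0$ be smooth, compactly supported and equal to one near zero. At every jump time $\tau$, add the function $K\varphi((t-\tau)/w)$ to $\sigma_0$. By scaling, its fractional derivative of order $\alpha+1/2$ has $L_2$-norm $O(w^{-\alpha})$, and so its $\mathbb H$-norm is $O(w^{-\alpha})$. The uniform ball of radius $2w^\alpha$ about the resulting function has mass at least $e^{-Cn\varepsilon_n^2}$ under the law of $R$. This proves (i).

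Let $\mathcal X_n$ be the image, under clipping to $[\kappa,K]$, of the functions within uniform distance $\varepsilon_n$ of $\{h:\|h\|_{\mathbb H}\leq C_L\sqrt n\varepsilon_n\}$. The mass and covering bounds in (ii) are those in the proof of Theorem 2.1 in \cite{vz08}. The bound on $d_n$ follows from \eqref{rkhs}. This proves \eqref{contr}.

Now let $\alpha\geq1/2$ and $\sigma\in G_n(M)$. Then $\sigma$ is the clipped version of a function within $\varepsilon_n$ of some $h$ with $\|h\|_{\mathbb H}\leq Cw^{-\alpha}$. Let $\gamma>0$ be the distance from the range of $\sigma_0$ to $\{\kappa,K\}$. The bound on $Q_n$ provides a point $t$, in a cell containing a jump, with $h(t)-\sigma_0(t)\geq\gamma-o(1)$.

Put $q=\lceil\alpha\rceil+1$. The $q$th finite difference with step $s$ of the kernel $x_+^{\alpha-1/2}$ has $L_2(\mathbb R)$-norm $Cs^\alpha$. So the $q$th difference of $h$ is at most $C(s/w)^\alpha$ in absolute value. For $s\leq cw$ with $c$ small, that of $h-\sigma_0$ is then at most $\gamma/4$. For each such $s$, one of the points $t+s,\ldots,t+qs$ must satisfy $|h-\sigma_0|\geq2^{-q-1}\gamma$. Consequently $|\sigma-\sigma_0|\geq2^{-q-2}\gamma$ on a set of measure at least $cw/q$. Thus $\|\sigma-\sigma_0\|_2\geq c\varepsilon_n$ on $G_n(M)$.

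(b) Approximate $\sigma_0$ by a histogram with $O(\varepsilon_n^{-1/\beta})$ pieces, and insert a piece of height $K$ and length $4/n$ centred at each jump time. Prescribing all cuts to within $n^{-2}$ and all heights to within $n^{-1}$ proves (i). For (ii), let $\mathcal X_n$ consist of the functions with at most $C_Ln\varepsilon_n^2/\log n$ cuts. The Poisson tail gives the mass bound, and discretising cuts and heights gives the covering bound. This proves \eqref{contr}.

Let $\beta>1/2$, so that $n\varepsilon_n^2\log n=o(\sqrt n)$. Choose a smooth function $\chi$ that equals one near the range of $\sigma_0^{-2}$ and vanishes near $K^{-2}$ and $\kappa^{-2}$. With $s=2t/\sqrt n$, replace each value $p$ of $1/\sigma^2$ by $p+s\chi(p)$. For large $n$ this is a bijection of the parameter space, with Jacobian $1+o(1)$ on $\mathcal X_n$. It multiplies $K^2-\sigma^2$, and hence $Q_n$, by $1+O(s)$. So the image of $G_n(2M)$ contains $G_n(M)$, and $Q_n$ changes by $o(1)$ on $G_n(2M)$.

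For $\sigma\in G_n(2M)$, the quantity $1/v_i$ increases by exactly $s$ in all but $O(n\varepsilon_n^2)$ cells. In the remaining cells it changes by $O(s)$. Since $\max_i\zeta_i^2=O_{\Pp}(\log n)$, the change in $\log R_n$ is
\[
\frac12\sum_i\big(\log(1+sv_i)-s\zeta_i^2\big)+o_{\Pp}(1)=t\sqrt n\Big(\int_0^1\sigma^2-\widehat\theta_n\Big)-t^2\int_0^1\sigma_0^4+o_{\Pp}(1),
\]
uniformly on $G_n(2M)$. We conclude as in \eqref{laplace}.
\end{proof}

\appendix
\section*{Appendix}

\begin{lemma}
\label{tangent}
Under Assumption \ref{standing}(a) there is a Brownian motion $W$ with the following property. With $\xi_i=\sqrt n\Delta_iW$, and for every continuous $g\in\mathcal X$ and $g_i^2=v_i(g)$,
\[
\frac1n\sum_i(g_i^2\xi_i^2-Y_i)_+\leq\|g^2-\sigma_0^2\|_1+o_{\Pp}(1).
\]
\end{lemma}

\begin{proof}
Let $X^c$ be the continuous local martingale part of $X$. By the predictable Radon--Nikodym theorem, we may take $\sigma_0$ predictable, and there is a predictable set $U$ with Lebesgue null sections that carries the singular part of $\langle X^c\rangle$. By L\'evy's theorem, $W=\int1_{U^c}\sigma_0^{-1}dX^c$ is a Brownian motion.

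Write $X-X_0-\int\sigma_0dW=B+M$, with $B$ of finite variation and $M$ a local martingale with bounded jumps. The measure $d[M]$ is singular. Clearly $n^{-1/2}\sum_i|\Delta_iB|\to0$. After stopping we may assume $\E[M]_1<\infty$, and Davis' inequality gives
\[
n^{-1/2}\sum_i\E|\Delta_iM|\leq C\,\E\sum_i\int_{I_i}(n\Delta_i[M])^{1/2}dt.
\]
The integrand tends to zero almost everywhere by Lebesgue's differentiation theorem. It is bounded in $L_2(\Pp\otimes dt)$, so the right-hand side tends to zero.

Let $a_1=0$, and let $a_i$ be the average of $\sigma_0$ over $I_{i-1}$ for $i\geq2$. The step function with these values converges to $\sigma_0$ in $L_2$. After stopping, the It\^o isometry gives $n^{-1}\sum_i(\sqrt n\int_{I_i}\sigma_0dW-a_i\xi_i)^2\convp0$. Hence $\delta_i=|\sqrt n\Delta_iX-a_i\xi_i|$ satisfies $n^{-1}\sum_i\delta_i\convp0$.

With $m_i=\min(a_i,g_i)|\xi_i|$ we have $(m_i-\sqrt{Y_i})_+\leq\min(m_i,\delta_i)$. Therefore
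\[
(g_i^2\xi_i^2-Y_i)_+\leq(g_i^2-a_i^2)_+\xi_i^2+2m_i^{3/2}\delta_i^{1/2}.
\]
The weights $(g_i^2-a_i^2)_+$ are bounded and predictable, so the average of the first term tends in probability to $\int(g^2-\sigma_0^2)_+$. The average of the second tends to zero by the Cauchy--Schwarz inequality.
\end{proof}

In the next lemma $\E_i$ and $\Pp_i$ denote conditioning on the $\sigma$-field of the filtration at time $t_{i-1}$.

\begin{lemma}
\label{trunc}
Let $X\in\mathcal S(\beta,r,A)$ and $1\leq64K^2\log n\leq T\leq n$. Put $\eta=(T/n)^{1-r/2}$, $Y_i^T=Y_i\wedge T$ and $z_i=(\sqrt n\Delta_iX-\zeta_i)^2\wedge T$. Then $Y_i^T\leq2\zeta_i^2+2z_i$, and
\begin{gather*}
\E_ie^{\zeta_i^2/(4K^2)}\leq\sqrt2,\qquad\E_iz_i\leq C\eta,\qquad\Pp_i(Y_i>T)\leq C\eta/T,\\
|\E_i(Y_i^T-v_i(\sigma_0))|\leq C(\eta+n^{-1/2}),\qquad\E_i(Y_i^T)^q\leq C_q(1+T^{q-1}\eta)\quad(q\geq1).
\end{gather*}
If $r<1$ and $T=64K^2\log n$, then $n^{-1}\sum_iY_i^T=\widehat\theta_n+o_{\Pp}(n^{-1/2})$.
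\end{lemma}

\begin{proof}
The bound on $Y_i^T$ is elementary. Integrating $\E_ie^{s\zeta_i}\leq e^{s^2K^2/2}$ against a normal density in $s$ gives the exponential moment.

Split the jumps at $\vartheta=\sqrt{T/n}$. A jump larger than $\vartheta$ occurs in $I_i$ with conditional probability at most $A\vartheta^{-r}/n=A\eta/T$. If there is none, $\sqrt n\Delta_iX-\zeta_i$ equals $\delta_i=\delta_i'+\delta_i''$. Here the drift term satisfies
\[
|\delta_i'|\leq Cn^{-1/2}(1+\vartheta^{1-r})\leq C(n^{-1/2}+\eta).
\]
The compensated small jumps satisfy $\E_i(\delta_i'')^2\leq A\vartheta^{2-r}=A\eta$ and $\E_i\zeta_i\delta_i''=0$. This proves $\E_iz_i\leq C\eta$. The bound on the moments follows from $z_i\leq T$. The bound on $\Pp_i(Y_i>T)$ follows because $Y_i>T$ forces $\zeta_i^2>T/4$ or $z_i\geq T/4$. For all real $\zeta$ and $\delta$,
\[
|(\zeta+\delta)^2\wedge T-\zeta^2-2\zeta\delta|\leq6\delta^2+5\zeta^21_{\{\zeta^2>T/4\}}.
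\]
Apply this to $\zeta_i,\delta_i$. We have $\E_i\zeta_i^2=\E_iv_i(\sigma_0)$ and $\E_i\zeta_i^21_{\{\zeta_i^2>T/4\}}\leq Cn^{-2}$, and a large jump changes $Y_i^T$ by at most $T$. The bound on the conditional mean follows.

Let $r<1$. Then $X-X_0=B+M+J$, where $B$ has a bounded derivative, $M=\int\sigma_0dW$, and $J$ is the sum of the jumps. Adding $\delta$ to $x$ changes $x^2\wedge T$ by at most $\min(T,2\sqrt T|\delta|)$, which is subadditive in $\delta$. So the expected absolute change in $n^{-1}\sum_iY_i^T$ caused by deleting $J$ is at most
\[
\frac Tn\,\E\int_0^1\!\!\int\min(1,2|x|/\vartheta)\,\nu_t(dx)dt\leq2A\eta=o(n^{-1/2}).
\]
Without $J$, the truncation is inactive with high probability. Finally, $\sum_i(\Delta_iB)^2=O(1/n)$, and with $\Delta_0B=0$,
\[
\sum_i\Delta_iB\,\Delta_iM=\sum_i\Delta_{i-1}B\,\Delta_iM+\sum_i(\Delta_iB-\Delta_{i-1}B)\Delta_iM.
\]
The first sum is a martingale of order $O_{\Pp}(1/n)$. The second is $o_{\Pp}(n^{-1/2})$, because $n\sum_i(\Delta_iB-\Delta_{i-1}B)^2\to0$ by continuity of translations in $L_2$.
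\end{proof}

\begin{lemma}
\label{burstlemma}
Let $X\in\mathcal S(\beta,r,A)$ and $T=64K^2\log n$, and let $\mathbb Q_u$ be the posterior law of the bursts under $\Pi_*$, given $f^2=u$. For large $n$, with probability at least $1-2/n$, there are weights $e_i$ satisfying \eqref{lip} and \eqref{weights}, and
\[
\sup_u\mathbb Q_u\big(|S|>C(\eta+n^{-1}\log^2n)\big)\leq Cn^{-2}.
\]
Here $u$ ranges over all measurable functions with values in $[\kappa^2,K^2]$.
\end{lemma}

\begin{proof}
Lemma \ref{trunc} gives $\E_ie^{z_i/T}\leq1+C\eta/T$. By the exponential Markov inequality and a union bound, with probability at least $1-2/n$ every interval $\mathcal I$ of indices satisfies
\begin{equation}
\label{sums}
\sum_{\mathcal I}\zeta_i^2\leq2K^2|\mathcal I|+12K^2\log n,\qquad\sum_{\mathcal I}z_i\leq C(\eta|\mathcal I|+\log^2n).
\end{equation}
We work on this event. Call a cell bad if $Y_i>T$. Since $\zeta_i^2\leq T/4$, a bad cell has $z_i\geq T/4$. Call a dyadic interval basic if its length lies in $[1/n,2/n)$. Two intervals are said to meet if their intersection has positive length. A cell meets at most two basic intervals, and together these meet at most five cells. Put $s_i=n|S\cap I_i|$.

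We first show that large increments are covered by bursts. Fix $i$, and let $S'$ be the union of $S$ and the basic intervals meeting $I_i$. Raising the variance in one cell lowers the log-likelihood by at most $\log(H/\kappa)$. In the cell $I_i$, the term $-Y_i/(2v_i)$ grows by at least $c(1-s_i)Y_i$. Writing $L(S)$ for the likelihood, we get
\[
L(S)e^{c(1-s_i)Y_i}\leq(H/\kappa)^5L(S').
\]
The prior law of $S'$ is that of $S$ conditioned on an event of probability at least $n^{-2a}$. Hence $\int e^{c(1-s_i)Y_i}d\mathbb Q_u\leq Cn^{2a}$, and Jensen's inequality gives
\begin{equation}
\label{covered}
\int(1-s_i)Y_i\,d\mathbb Q_u\leq\min(Y_i,C\log n)\leq CY_i^T.
\end{equation}

Next we show that bursts occur only where the $z_i$ are large. For a dyadic $D$, let $\mathcal I_D$ index the cells meeting $D$, and put $z(D)=\sum_{\mathcal I_D}z_i$. The number $k$ of bad cells meeting $D$ is at most $4z(D)/T$. Let $A_D$ be the event that $D$ is a burst and no larger dyadic interval containing it is one.

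Suppose that $|D|\geq1/n$ or $k=0$. Condition on the status of all dyadic intervals not contained in $D$. Compare the event that $D$ is a burst with the event that the bursts contained in $D$ are exactly its basic subintervals meeting a bad cell. The latter event has prior probability at least $e^{-2}n^{-2ak}$. Every bad cell has the same variance under both events. In at least $n|D|-2-5k$ other cells, the variance is $H^2$ under the first and at most $K^2$ under the second. No cell has a smaller variance under the first. Therefore
\[
\mathbb Q_u(A_D)\leq e^2|D|^an^{2ak}\exp\Big\{\frac1{2\kappa^2}\sum_{\mathcal I_D}Y_i^T-(n|D|-2-5k)\log\frac HK\Big\}.
\]
Insert $Y_i^T\leq2\zeta_i^2+2z_i$, the bound \eqref{sums} and the value of $H$. For some constant $C_1$,
\[
\mathbb Q_u(A_D)\leq C|D|^an^{12\varrho}e^{-2n|D|+C_1z(D)}\leq C|D|^2n^{-3}e^{-n|D|+C_1z(D)}.
\]
The last step uses that $x^{a-2}e^{-x}$ is bounded and that $a-2=12\varrho+3$.

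Call $D$ exceptional if $C_1z(D)\geq n|D|+\log n$. After enlarging $C_1$, every $D$ with $|D|<1/n$ and $k>0$ is exceptional. So the last display holds for all non-exceptional $D$, and gives $\mathbb Q_u(A_D)\leq C|D|^2n^{-2}$ for them. Let $\mathcal B$ index the cells meeting an exceptional interval. It includes all bad cells. Since $\sum_D|D|^2=1$,
\begin{equation}
\label{outside}
\mathbb Q_u(s_i>0\text{ for some }i\notin\mathcal B)\leq Cn^{-2}.
\end{equation}

By \eqref{sums} and $\eta\to0$, an exceptional $D$ has $|\mathcal I_D|\leq C\log^2n$. It also satisfies
\[
\sum_{\mathcal I_D}(1+Y_i^T)\leq C(n|D|+\log n+z(D))\leq Cz(D).
\]
Given an interval $\mathcal I$, cover $\mathcal B\cap\mathcal I$ by a minimal family of such sets $\mathcal I_D$. No index lies in more than two of them, and all lie within distance $C\log^2n$ of $\mathcal I$. Another application of \eqref{sums} yields
\begin{equation}
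\label{sparse}
\sum_{i\in\mathcal B\cap\mathcal I}(1+Y_i^T)\leq C(\eta|\mathcal I|+\log^2n).
\end{equation}
The assertion on $|S|$ follows from \eqref{outside} and \eqref{sparse}.

Finally, the derivatives of $\log Z_n$ and $\ell_n$ at $u$ in a direction $h$ are, respectively,
\[
\sum_i\int\frac{Y_i-v_i}{2v_i^2}\Big(n\int_{I_i\setminus S}h\Big)d\mathbb Q_u\qquad\text{and}\qquad\sum_i\frac{Y_i^T-\bar u_i}{2\bar u_i^2}\,n\int_{I_i}h.
\]
For $i\notin\mathcal B$ we have $Y_i=Y_i^T$, and the two integrands agree when $s_i=0$. By \eqref{outside}, the $i$th terms then differ by at most $n^{-1}\sup_{I_i}|h|$. For $i\in\mathcal B$, both terms are at most $C(1+Y_i^T)\sup_{I_i}|h|$ in absolute value, by \eqref{covered}. Integrating along the segment from $u'$ to $u$ proves \eqref{lip} with $e_i=C(1+Y_i^T)1_{\{i\in\mathcal B\}}+1/n$. Then \eqref{weights} follows from \eqref{sparse}.
\end{proof}

\end{document}
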